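\documentclass[11pt]{article}
\usepackage[numbers,compress]{natbib}
\usepackage[lmargin=1in,rmargin=1in,bmargin=1.25in,tmargin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MonConj}{\textsf{MON-CONJ}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Robustness Threshold of Monotone Conjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many input bits may an adversary flip before learning from a polynomial
number of examples becomes impossible? For monotone conjunctions, Gourdeau,
Kanade, Kwiatkowska and Worrell showed that $O(\log n)$ flips can be tolerated
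under every log-Lipschitz distribution, while $\omega(\log n)$ flips cannot be
tolerated even under the uniform distribution. We give a simpler proof of this
theorem. The known proof of the positive half separates short from long
conjunctions and treats the long ones by martingale concentration. We replace
this by counting the preimages of one map on pairs of points, and the length of
the target never appears. The negative half follows from running the learner
twice on the same points. Both proofs take a few lines and use no outside
result. Under the uniform distribution, with accuracy and confidence parameters
$1/4$, they place the sample complexity against $\rho<n/2$ flips between
$4^\rho$ and $O(9^\rho\log n)$.
\end{abstract}

\section{Introduction}

A classifier that is accurate on random inputs may fail on inputs that an
adversary has changed slightly, as \citet{szegedy} and \citet{biggio} observed.
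\citet{gkkw19} studied the price of protection against such \emph{evasion
attacks} in the PAC model on the boolean hypercube. Their learner sees clean
random examples labelled by a target $c$. It must return a hypothesis that, for
most test points $x$, agrees with $c$ on the whole Hamming ball of radius $\rho$
around $x$.

Their main theorem locates the threshold for monotone conjunctions on $n$
variables. If $\rho=O(\log n)$, polynomially many examples suffice under
log-Lipschitz distributions, that is, whenever the masses of neighbouring points
are within a constant factor $\alpha$ of each other. If $\rho=\omega(\log n)$,
polynomially many examples do not suffice under the uniform distribution. The
purpose of this paper is to prove both statements, in full generality, by
shorter and more elementary means.

\subsection{Overview of Our Contributions}

\subsubsection*{Impossibility of Robust Learning}

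We derive the negative half from one coupling of two runs of the learner
(Lemma~\ref{lem:two}), applied to two conjunctions that differ in one variable.
This gives the lower bound $\min\{4^\rho,2^{n-1}\}$ with no averaging over
targets and no limits (Theorem~\ref{thm:lower}). The same lemma gives the theorem
of~\cite{gkkw19} that distribution-free robust learning is impossible, so we
include that as well. The ingredients of this part are known and are credited
below. The reduction in~\cite{gkkw19} concerning computational hardness is a
separate result, which we do not revisit.

\subsubsection*{Robust Learning of Monotone Conjunctions}

The main simplification is in the positive half. Let $C$ be the set of points
that satisfy a conjunction, and let $C^\rho$ be the set of points within distance
$\rho$ of $C$. Lemma~\ref{lem:pairs} states that every $\alpha$-log-Lipschitz
distribution $D$ satisfies
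\[
  D(C^\rho)^2\le(3\alpha)^{2\rho}\,D(C).
\]
To prove it, we take two points that nearly satisfy the conjunction and move all
the violations of the first onto the second. The first point is then in $C$, and
there are few ways to undo the move. The inequality says that if the adversary
can often reach a positive point, then the learner often sees one. This is all
that the standard learning algorithm needs (Theorem~\ref{thm:upper}).

\subsection{Related Work on Robustness Thresholds}

The proof of the positive half in~\cite{gkkw19} has four steps. It shows that
log-Lipschitz distributions are closed under marginalisation and conditioning.
It deduces that short conjunctions are learned exactly. For long conjunctions it
builds a supermartingale and bounds $D(C^\rho)$ by the Azuma--Hoeffding
inequality. Finally it chooses a cut-off length, depending on $\alpha$, $\rho$ and
the accuracy, at which the two regimes meet. Gourdeau's thesis~\cite{thesis}
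keeps this division into short and long targets. The extensions to decision
lists~\cite{gkkw21,gkkw22a} rest on the same tail estimate, through which they
relate $D(C^\rho)$ polynomially to $D(C)$. This line of argument is the simplest
earlier one that we know.

We retain from~\cite{gkkw19} the use of the elimination algorithm of
\citet{valiant}, and the observation that it succeeds if the target is either
identified exactly or out of the adversary's reach. We dispense with the closure
properties, the supermartingale, the concentration inequality and the cut-off.
To our knowledge Lemma~\ref{lem:pairs} and its proof are new. The general device
of bounding a probability through a map with few preimages is classical; see
Razborov's proof of the switching lemma~\cite{razborov} and, for maps on pairs,
the work of \citet{js} on matchings.

The negative half is proved in~\cite{gkkw19} by choosing the target at random
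from two conjunctions on disjoint variables and estimating the expected risk.
That argument was sharpened in~\cite{gkkw22a} to a lower bound of
$2^{\kappa\rho}$ for each $\kappa<2$ and large $\rho\le n/4$. These proofs and
ours are instances of Le Cam's two-point method, and we borrow their use of the
triangle inequality for the robust risk. Two conjunctions differing in one
variable were used by \citet{dmm19}, together with concentration of measure, and
by \citet{gkkw22b}, together with a distribution supported on one point. The
latter paper also sketches, in a model with queries, the choice of distribution
that we make in Section~\ref{sec:free}.

\section{Definition of Robust Learning}

Write $d$ for the Hamming distance on $\cube$. For $A\subseteq\cube$ and an
integer $\rho\ge0$, let
\[
  A^\rho=\{x\in\cube : d(x,z)\le\rho\text{ for some }z\in A\}.
\]
We use the risk that is called \emph{exact in the ball} in~\cite{gkkw19} and
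\emph{error region} in~\cite{dmm18}.

\begin{definition}
Let $D$ be a distribution on $\cube$ and let $h,c:\cube\to\{0,1\}$. The
\emph{robust risk} of $h$ with respect to $c$ is $\risk_\rho(h,c)=D(E^\rho)$,
where $E=\{z:h(z)\ne c(z)\}$.
\end{definition}

In particular, $\risk_0$ is the ordinary probability of error.

\begin{definition}
An algorithm \emph{$(\rho,\varepsilon,\delta)$-learns} $c$ under $D$ from $m$
examples if, given $m$ independent points drawn from $D$ and labelled by $c$, it
returns with probability greater than $1-\delta$ a function $h$ with
$\risk_\rho(h,c)<\varepsilon$.

A concept class $\C=\{\C_n\}$ is \emph{efficiently $\rho$-robustly learnable}
under a distribution class $\D=\{\D_n\}$ if there are an algorithm and a sample
size $m(n,\varepsilon,\delta)\le\mathrm{poly}(n,1/\varepsilon,1/\delta)$ with
which it $(\rho(n),\varepsilon,\delta)$-learns every $c\in\C_n$ under every
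$D\in\D_n$, for all $n$ and all $\varepsilon,\delta\in(0,1)$.
\end{definition}

As in the proofs of~\cite{gkkw19}, the sample size is fixed before the target is
chosen. The algorithm may be randomised, its running time is unrestricted, and
$h$ may be any boolean function.

\begin{definition}
Let $\alpha\ge1$. A distribution $D$ on $\cube$ is \emph{$\alpha$-log-Lipschitz}
if $D(x)\le\alpha D(x')$ whenever $d(x,x')=1$.
\end{definition}

Flipping bits one at a time gives $D(x)\le\alpha^\rho D(x')$ whenever
$d(x,x')\le\rho$. The uniform distribution is the case $\alpha=1$.

\section{No Distribution-Free Robust Learning}
\label{sec:free}

Call $\C$ \emph{trivial} if any two distinct members of the same $\C_n$ disagree
at every point.

\begin{theorem}[\cite{gkkw19}]
\label{thm:free}
Let $\rho\ge1$. A concept class is efficiently $\rho$-robustly learnable under
the class of all distributions if and only if it is trivial.
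\end{theorem}

This theorem and the lower bound of the next section both come from the
following lemma.

\begin{lemma}
\label{lem:two}
Suppose that $\risk_\rho(c_1,c_2)\ge\frac12$ under $D$. If an algorithm
$(\rho,\frac14,\frac14)$-learns both $c_1$ and $c_2$ under $D$ from $m$ examples,
then $m\,\risk_0(c_1,c_2)>\frac12$.
\end{lemma}

\begin{proof}
Run the algorithm once for each target, with the same $m$ points and the same
random coins. With probability greater than $\frac12$ both runs succeed. In that
case their outputs differ: any single $h$ errs on $c_1$ or on $c_2$ wherever
these disagree, so
$\risk_\rho(h,c_1)+\risk_\rho(h,c_2)\ge\risk_\rho(c_1,c_2)\ge\frac12$. But the
outputs can differ only if some sample point receives two different labels,
which has probability at most $m\,\risk_0(c_1,c_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
In a trivial class one example determines the target. Otherwise some
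$c_1,c_2\in\C_n$ agree at one point and disagree at another. Along a path between
these points there are neighbours $x,x'$ with $c_1(x)=c_2(x)$ and
$c_1(x')\ne c_2(x')$. Put all the mass on $x$. Then $\risk_\rho(c_1,c_2)=1$ and
$\risk_0(c_1,c_2)=0$, so by Lemma~\ref{lem:two} no sample size suffices.
\end{proof}

\section{Monotone Conjunctions}

The class \MonConj{} consists of the functions $\bigwedge_{i\in I}x_i$ with
$I\subseteq\{1,\dots,n\}$. Theorems~\ref{thm:lower} and~\ref{thm:upper} are the
two halves of the threshold theorem of~\cite{gkkw19}, with explicit sample sizes.

\subsection{Non-Robust Learnability}

\begin{theorem}
\label{thm:lower}
An algorithm that $(\rho,\frac14,\frac14)$-learns every monotone conjunction
under the uniform distribution on $\cube$ needs more than
$\min\{4^\rho,2^{n-1}\}$ examples. Hence, for $\rho(n)=\omega(\log n)$, no
algorithm efficiently $\rho$-robustly learns \MonConj{} under the uniform
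distribution.
\end{theorem}

\begin{proof}
Let $\ell=\min\{2\rho+1,n\}$, $c_1=x_1\wedge\dots\wedge x_{\ell-1}$ and
$c_2=c_1\wedge x_\ell$. These functions disagree exactly on the set $E$ of points
whose first $\ell$ bits are $1\cdots10$, so $\risk_0(c_1,c_2)=2^{-\ell}$. The
distances to $E$ from a point and from its bitwise complement add up to
$\ell\le2\rho+1$, so one of the two points is in $E^\rho$. Thus
$\risk_\rho(c_1,c_2)\ge\frac12$, and Lemma~\ref{lem:two} gives
$m>2^{\ell-1}=\min\{4^\rho,2^{n-1}\}$. This is superpolynomial in $n$ when
$\rho=\omega(\log n)$.
\end{proof}

\subsection{Robust Learnability Against a Logarithmically-Bounded Adversary}

We first compare the probability of nearly satisfying a conjunction with the
probability of satisfying it.

\begin{lemma}
\label{lem:pairs}
Let $D$ be $\alpha$-log-Lipschitz and let
$C=\{x\in\cube:x_i=1\text{ for all }i\in I\}$. Then
\[
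  D(C^\rho)^2\le(3\alpha)^{2\rho}\,D(C).
\]
\end{lemma}

\begin{proof}
The points of $C^\rho$ are those with at most $\rho$ zeros in $I$. Map each pair
$(x,y)\in C^\rho\times C^\rho$ to the pair $(u,v)\in C\times\cube$ given by
\[
  (u_i,v_i)=
  \begin{cases}
    (1,\;x_i\wedge y_i) & \text{if } i\in I,\\
    (x_i,\;y_i)         & \text{if } i\notin I.
  \end{cases}
\]
Only the coordinates $i\in I$ with $x_i=0$ change. There are at most $\rho$ of
them, so $D(x)D(y)\le\alpha^{2\rho}D(u)D(v)$.

An image $(u,v)$ has at most $3^{2\rho}$ preimages. Indeed, $v$ has at most
$2\rho$ zeros in $I$. At each of them $(x_i,y_i)$ is one of $(0,0)$, $(0,1)$,
$(1,0)$, and at every other coordinate $(x_i,y_i)=(u_i,v_i)$. Therefore
\[
  D(C^\rho)^2=\sum_{x,y\in C^\rho}D(x)D(y)
  \le 3^{2\rho}\alpha^{2\rho}\sum_{u\in C}\;\sum_{v\in\cube}D(u)D(v)
  =(3\alpha)^{2\rho}D(C).\qedhere
\]
\end{proof}

The \emph{elimination algorithm} starts from $x_1\wedge\dots\wedge x_n$ and
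deletes each variable that is $0$ in some positive example. It takes time $O(mn)$
on $m$ examples.

\begin{theorem}
\label{thm:upper}
The elimination algorithm $(\rho,\varepsilon,\delta)$-learns every monotone
conjunction under every $\alpha$-log-Lipschitz distribution on $\cube$ from
\[
  m>\frac{(1+\alpha)(3\alpha)^{2\rho}}{\varepsilon^2}\,\ln\frac n\delta
\]
examples. Hence, for fixed $\alpha$ and $\rho(n)=O(\log n)$, the class \MonConj{}
is efficiently $\rho$-robustly learnable under $\alpha$-log-Lipschitz
distributions.
\end{theorem}

\begin{proof}
Let $c=\bigwedge_{i\in I}x_i$ be the target, let $C=c^{-1}(1)$, and let $h$ be
the output. No variable of $c$ is ever deleted, so $h$ can err only on $C$, and
$\risk_\rho(h,c)\le D(C^\rho)$. We may therefore assume that
$D(C^\rho)\ge\varepsilon$. Lemma~\ref{lem:pairs} then gives
$D(C)\ge\varepsilon^2(3\alpha)^{-2\rho}$.

For $i\notin I$, flipping bit $i$ matches the points of $C$ that have $x_i=1$
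with those that have $x_i=0$, and changes each mass by a factor of at most
$\alpha$. So each example deletes $x_i$ with probability at least
$D(C)/(1+\alpha)$. By the union bound,
\[
  \mathbb{P}(h\ne c)\le n\exp\left(-\frac{m\,D(C)}{1+\alpha}\right)<\delta ,
\]
and if $h=c$ the robust risk is zero. Finally, $(3\alpha)^{2\rho}$ is bounded by
a polynomial in $n$ when $\rho=O(\log n)$.
\end{proof}

This completes the proof of the threshold theorem.

\begin{remark}
The shorter proof also gives better exponents. In the sample size obtained
in~\cite{gkkw19}, the place of our factor $(3\alpha)^{2\rho}\varepsilon^{-2}$ is
taken by
\[
  \max\left\{(1+\alpha)^{2(1+\alpha)\rho},\;
  \varepsilon^{-8(1+\alpha)^2\ln(1+\alpha)}\right\}.
\]
For the uniform distribution this is about $\max\{16^\rho,\varepsilon^{-22}\}$,
against $9^\rho\varepsilon^{-2}$ here.
\end{remark}

\begin{remark}
Negating a coordinate preserves distances and the log-Lipschitz property, so
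Lemma~\ref{lem:pairs} holds for every subcube. If the set on which $h$ and $c$
disagree is a disjoint union of subcubes $C_1,\dots,C_s$, then the lemma and the
Cauchy--Schwarz inequality give
\[
  \risk_\rho(h,c)\le(3\alpha)^\rho\sum_{j=1}^s\sqrt{D(C_j)}
  \le(3\alpha)^\rho\sqrt{s\,\risk_0(h,c)}.
\]
For two decision trees with at most $t$ leaves each, $s\le t^2$. Thus the lemma
also yields a polynomial relation between the robust and ordinary risks of
decision trees, of the kind established in~\cite{gkkw21,thesis}.
\end{remark}

\section{Conclusion}

The logarithmic threshold for monotone conjunctions follows from two facts about
subcubes. A subcube of uniform measure $2^{-2\rho-1}$ is within $\rho$ flips of
half of all points, which forces exponentially many examples. Conversely, a
subcube that is within $\rho$ flips of a random point with probability
$\varepsilon$ has mass at least $\varepsilon^2(3\alpha)^{-2\rho}$, so
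exponentially many examples suffice. It would be interesting to know whether a
map on pairs or tuples of points can also replace the induction
in~\cite{gkkw22a} that extends the second fact to $k$-CNF formulas.

\end{document}
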